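# Generalized Social Interactions in Networks of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much can be learned about differences in social interaction effects when each network contains only $I$ agents of each of $K$ types. The setting is the model of Volpe (2026), with logistic tastes, no covariates, and unobserved network effects. Suppose the true network effects have a density bounded below on a compact interval, and equilibria follow a regular branch that satisfies a rank condition. Then an interaction difference is point identified at some finite $I$ only if it is zero. The identified set is nevertheless very small: for almost all parameters, its diameter is $\exp(-I^{K+o(1)})$. Each independent integer relation among the row differences of the interaction matrix lowers this generic exponent by one. I also construct an estimator. Under bounded parameters, interior choice probabilities, and a uniform rank condition, it is root-$N$ consistent from $N$ networks once $I$ exceeds a multiple of $\sqrt{\log N/\log\log N}$. No smaller order suffices uniformly.

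**Keywords:** social interaction effects, discrete choice, partial identification, incidental parameters.

## 1. Introduction

Data on social interactions usually come from many small groups, such as classrooms or work teams. Members of a group share an unobserved environment, which confounds their influence on one another (Brock and Durlauf, 2001, 2007). Volpe (2026) shows that, when agents belong to several types, comparing types within a network removes this environment. If expected choices are known, the comparison identifies differences between rows of the interaction matrix $\mathbf J$. His Theorem 3 extends this result to realized choices through an infinite sequence of bias corrections. The construction in his Online Appendix B.2 uses network sizes with unbounded support.

In this paper, I ask what remains when network size is bounded, and how the answer depends on the number of types. Additional types bring additional parameters, but they also give more views of the same scalar network effect. I study the logit model without covariates, with $I$ agents of each type.

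In Section 2, I define the *effective number of types*, $d$. It equals $K$ minus the number of independent integer relations among the row differences of $\mathbf J$. Generically, $d=K$.

In Section 3, I assume a continuously distributed, bounded network effect, a regular branch of equilibria, and a rank condition. Theorem 1 shows that the differences between two types are point identified at some finite size exactly when the types have the same row of $\mathbf J$. Theorem 2 is the main result. For almost all parameters obeying a given set of integer relations with $d\ge2$, the identified set has diameter $\exp(-I^{d+o(1)})$.

The closest earlier work concerns nonlinear panels. Chamberlain (2010) shows that point identification can fail there, and Honoré and Tamer (2006) compute identified sets that are very small. Chernozhukov et al. (2013) and Davezies, D'Haultfœuille, and Laage (2021) give conditions under which bounds on average effects shrink exponentially with panel length. Bonhomme (2012) and Bonhomme and Dano (2023) characterize moment conditions that are free of fixed effects. Relative to this work, Theorem 2 gives a rate that is faster than exponential, with a lower bound that matches its exponent.

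Finally, in Section 4, I turn to estimation. Lin, Shi, and Zheng (2026) estimate peer effects with group effects when group size is proportional to the number of groups. For panels, Dhaene and Weidner (2023) propose approximate moment conditions, Bonhomme, Jochmans, and Weidner (2026) remove bias to any fixed order, and Beyhum et al. (2026) obtain exponentially small bias for average effects. Under bounded parameters, interior choice probabilities, and a uniform rank condition, I give bounded moment functions with bias $\exp(-cI^2\log I)$. This is the best possible uniform order.

## 2. Model with Networks of Bounded Size

### 2.1. Choices and Equilibrium

Networks $n=1,\dots,N$ are independent and identically distributed. Each has $I$ agents of each type $k=1,\dots,K$, where $K\ge2$. Let $\Lambda(z)=(1+e^{-z})^{-1}$. The network effect $\alpha_n$ and the expected choices $m_n$ solve

$$m^k=\Lambda\Big(h_k+\alpha+\sum_{\ell=1}^K J_{k\ell}m^\ell\Big),\qquad k=1,\dots,K. \tag{1}$$

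Given $(\alpha_n,m_n)$, choices are independent, and an agent of type $k$ chooses one with probability $m_n^k$. A *structure* consists of $(h,\mathbf J)$ and a distribution of $(\alpha_n,m_n)$ over solutions of (1).

Write $J_k$ for row $k$ of $\mathbf J$. Set $x=(1,m')'$ and $\beta_k=(h_k-h_K,\,J_k-J_K)'$. Eliminating $\alpha$ gives

$$\Lambda^{-1}(m^k)-\Lambda^{-1}(m^K)=\beta_k'x. \tag{2}$$

The parameter of interest is $\beta=(\beta_1,\dots,\beta_{K-1})$. Candidate values are denoted by $b$, with $b_K=\beta_K=0$. The Jacobian of (1) is $\mathbf D(m)=\operatorname{diag}\{m^k(1-m^k)\}\mathbf J$.

**Assumption C.** (i) $\alpha_n$ is supported on a compact interval $\mathcal A$, on which it has a density $\varphi\ge\underline\varphi>0$. (ii) $m_n=m(\alpha_n)$ for a continuous function $m(\cdot)$ with $\det(\mathrm{Id}-\mathbf D(m(\alpha)))\ne0$ on $\mathcal A$. (iii) $\operatorname{Var}(m_n)$ has rank $K$.

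Part (iii) is Volpe's Assumption B.2. Part (ii) holds along any continuous branch on which $\mathbf D$ has spectral radius below one. Given (i), both hold when the $h_k$ are distinct and $\mathbf J$ is small. Indeed, (1) is then a contraction, and the functions $1,\Lambda(h_1+\alpha),\dots,\Lambda(h_K+\alpha)$ are linearly independent.

### 2.2. The Identified Set

A choice profile with $\kappa_k$ ones among type $k$ has probability $\mathrm E[e_\kappa(m_n)]$, where

$$e_\kappa(m)=\prod_k(m^k)^{\kappa_k}(1-m^k)^{I-\kappa_k},\qquad \kappa\in\{0,\dots,I\}^K.$$

These functions span $\mathcal P_I$, the polynomials of degree at most $I$ in each coordinate. Two structures therefore generate the same data if and only if they agree on $\mathrm E[Q(m_n)]$ for all $Q\in\mathcal P_I$.

The identified set $\mathcal B_I$ collects the values $b$ of all structures that generate the same data as the true one. These structures need not satisfy Assumption C. The ones constructed below do satisfy it, so the results also hold if the researcher imposes it.

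### 2.3. The Effective Number of Types

Define

$$\mathcal L(\mathbf J)=\{\lambda\in\mathbb Z^K:\lambda'\mathbf 1=0,\ \lambda'\mathbf J=0\},\qquad d=K-\operatorname{rank}\mathcal L(\mathbf J).$$

Then $d=1$ exactly when all rows of $\mathbf J$ coincide, and $d=K$ for almost every $\mathbf J$.

*Example 1 (Blocks).* Suppose the types form $G$ blocks, and types in a block share a row of $\mathbf J$. For generic rows, $d=G$.

*Example 2 (Linear Age Profile).* Suppose $J_k=J_1+(k-1)\gamma$ for a nonzero row vector $\gamma$. All rows differ, yet $d=2$.

## 3. Identification of Interaction Differences

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the true structure, but not on $I$.

### 3.1. Failure of Point Identification

Write $\mathcal L=\mathcal L(\mathbf J)$, and define the affine space

$$\mathcal F=\Big\{b:\sum_k\lambda_k(b_k-\beta_k)=0\text{ for all }\lambda\in\mathcal L\Big\}.$$

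It has dimension $(d-1)(K+1)$. At any equilibrium of any $b\in\mathcal F$, equation (2) gives

$$e_\kappa(m)=e^{(\kappa-\tilde\kappa)'h}\,e_{\tilde\kappa}(m)\quad\text{whenever }\kappa-\tilde\kappa\in\mathcal L. \tag{3}$$

Let $\mathcal K_I$ contain one representative of each class of $\{0,\dots,I\}^K$ modulo $\mathcal L$, and put $\nu_I=|\mathcal K_I|$. Since $\mathbb Z^K/\mathcal L$ is free of rank $d$, we have $(I+1)^d\le\nu_I\le CI^d$. The first lemma shows that (3) exhausts the linear restrictions on the data.

**Lemma 1.** *Under Assumption C, the functions $e_\kappa(m(\cdot))$, $\kappa\in\mathcal K_I$, are linearly independent on $\mathcal A$.*

Let $V_I$ be the complex span of these functions, so that $V_iV_j\subseteq V_{i+j}$. For $f\in V_I$, let $[f]$ be the sum of the absolute values of its coefficients in this basis. Define

$$M_I=\sup_{f\in V_I\setminus\{0\}}\frac{[f]}{\int_{\mathcal A}|f|}<\infty.$$

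The next lemma quantifies an argument of Chamberlain (2010). Its proof shows how the distribution of network effects absorbs a change in $\beta$.

**Lemma 2.** *Under Assumption C, $\mathcal B_I$ contains every $b\in\mathcal F$ with $|b-\beta|\le c/(IM_I)$.*

*Proof.* Keep $(h_K,J_K)$ fixed and change the other rows to match $b$. Since $M_I\ge1/|\mathcal A|$, the change is small when $c$ is. The implicit function theorem gives a new branch $\tilde m(\cdot)$ with $|\tilde m-m|\le C|b-\beta|$ on $\mathcal A$.

Let $Q$ be a real combination of the $e_\kappa$, $\kappa\in\mathcal K_I$. Each $e_\kappa$ is $CI$-Lipschitz on $[0,1]^K$, so

$$\sup_{\mathcal A}|Q(\tilde m)-Q(m)|\le CIM_I\,|b-\beta|\int_{\mathcal A}|Q(m)|.$$

For small $c$, it follows that $\int|Q(m)|\le2\int|Q(\tilde m)|$. The linear functional

$$Q(\tilde m)\mapsto\int_{\mathcal A}\{Q(m)-Q(\tilde m)\}\,\varphi$$

is thus well defined, with norm at most $\underline\varphi/2$ on a subspace of $L^1(\mathcal A)$. By the Hahn–Banach theorem, it is represented by a function $q$ with $|q|\le\underline\varphi/2$. Hence $\int Q(\tilde m)(\varphi+q)=\int Q(m)\varphi$.

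By (3), this equality extends to all $Q\in\mathcal P_I$. Taking $Q=1$ shows that $\varphi+q$ is a density. ∎

**Theorem 1.** *Suppose Assumption C holds. Then:*

*(i) For every $I$, $\mathcal B_I$ contains a neighborhood of $\beta$ in $\mathcal F$.*

*(ii) $\mathcal B_I\subseteq\mathcal F$ for all large $I$, and for all $I\ge2$ if $d=1$.*

*(iii) A difference $h_{k_1}-h_{k_2}$ or $J_{k_1\ell}-J_{k_2\ell}$ is point identified at some finite $I$ if and only if $J_{k_1}=J_{k_2}$.*

When two types share a row, their common social term acts as part of the network effect, and the conditional logit argument applies (Chamberlain, 1980). Theorem 1 shows that there is no other case. In particular, a nonzero interaction difference cannot be recovered exactly from networks of bounded size.

### 3.2. The Size of the Identified Set

Fix a lattice $\mathcal L$ that equals $\mathcal L(\mathbf J)$ for some $\mathbf J$, and suppose $d\ge2$. Let

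$$\mathcal J=\{\mathbf J:\lambda'\mathbf J=0\text{ for all }\lambda\in\mathcal L\}.$$

The unrestricted model has $\mathcal L=\{0\}$ and $d=K$. Outside countably many proper subspaces of $\mathcal J$, we have $\mathcal L(\mathbf J)=\mathcal L$.

**Theorem 2.** *For Lebesgue almost every $(h,\mathbf J)\in\mathbb R^K\times\mathcal J$, every structure with these parameters that satisfies Assumption C has the following property. For each $\epsilon>0$ and all large $I$,*

$$\{b\in\mathcal F:|b-\beta|\le e^{-CI^d\log I}\}\ \subseteq\ \mathcal B_I\ \subseteq\ \{b\in\mathcal F:|b-\beta|\le e^{-I^{d-\epsilon}}\}.$$

*In particular, $\operatorname{diam}\mathcal B_I=\exp(-I^{d+o(1)})$.*

The exponent has a simple interpretation. The data contain about $I^d$ distinct moments, and all of them describe a distribution on one curve. Up to a factor $I^{o(1)}$, each moment supplies one more digit of $\beta$.

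The proof rests on two lemmas. Under Assumption C, $m(\cdot)$ extends holomorphically to a neighborhood of a closed ellipse $\Omega$ whose foci are the endpoints of $\mathcal A$. On this ellipse, $|f|\le C^I[f]$ for $f\in V_I$.

**Lemma 3.** *For almost every $(h,\mathbf J)\in\mathbb R^K\times\mathcal J$, Assumption C implies that, for all large $I$, all $\alpha_0\in\mathcal A$, and all $f\in V_I$,*

$$[f]\le e^{CI^d\log I}\,\sup\{|f(\alpha)|:\alpha\in\mathbb C,\ |\alpha-\alpha_0|\le2I^{-2}\}. \tag{4}$$

Inequalities of this kind are called transcendence measures. Coman and Poletsky (2003) and Kadyrov and Lawrence (2014) prove them for exponential curves. Binyamini and Salant (2026) give related zero estimates for trajectories of polynomial vector fields.

For $\alpha_0\in\mathcal A$, define the local coordinate $z=\{m^k(\alpha)-m^k(\alpha_0)\}/r_0$, where $k$ maximizes $|\dot m^k(\alpha_0)|$. The derivative $\dot m$ never vanishes, by (6) below. For a small fixed $r_0$, this coordinate is therefore valid on a neighborhood of $|z|\le1$ inside $\Omega$. Also, $|z|\asymp|\alpha-\alpha_0|$ uniformly in $\alpha_0$. Write $\|\cdot\|_r$ for the supremum over $|z|\le r$.

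**Lemma 4.** *Suppose Assumption C and (4) hold. For each integer $u\ge1$, there is $c_u\in(0,1]$ such that the following holds for all large integers $L$, uniformly in $\alpha_0$. If $g$ is holomorphic near $|z|\le1$ and $\|g\|_1\le1$, then some $P\in V_{L^{u+d+1}}$ satisfies*

$$\|g-P\|_{c_u/L}\le\exp(-L^{du+1}).$$

A Taylor polynomial of degree $I$ in one choice probability has error about $e^{-I}$, up to a logarithm in the exponent. Lemma 4 says that using all $K$ probabilities brings the error close to $e^{-I^d}$ on short arcs. The proof of Theorem 2 joins these local approximations into one moment inequality.

## 4. Estimation with Small Networks

Theorem 2 holds parameter by parameter. A uniform guarantee must also cover the slowest case, $d=2$. Let $\mathcal S$ be the class of structures such that $|\beta|\le\bar b$, $m_n\in[\eta,1-\eta]^K$, and the smallest eigenvalue of $\mathrm E(x_nx_n')$ is at least $\eta$. Assumption C is not imposed.

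The estimator replaces the residual in (2) with a function that can be estimated without bias. The construction uses Hermite's (1893) approximants to the exponential function and the positivity of Pólya frequency functions (Schoenberg, 1951).

**Lemma 5.** *For each $p\ge1$, there are explicit real numbers $c_{jl}$, for $-p<j\le p$ and $0\le l<2p$, with $|c_{jl}|\le Ce^{-j^2/3}/l!$ and the following property. For $|s|,|v|\le\bar v$,*

$$\Psi_p(s,v):=\sum_{j,l}c_{jl}e^{js}v^l=(s-v)\,w_p(s,v)+\rho_p(s,v),$$

*where $w_p\ge c$ and $|\rho_p|\le(C/p)^{4p^2}$. The constants depend only on $\bar v$.*

Following Volpe (2026), split each network into two parts. The first has $a=\lfloor I/2\rfloor$ agents of each type. Let $S_n^k$ count the ones among its type-$k$ agents. Put $p=\lfloor\eta a/4\rfloor$ and

$$U_j(S)=\mathbb 1\Big\{\frac{\eta a}2\le S-j\le a-\frac{\eta a}2\Big\}\binom a{S-j}\Big/\binom aS.$$

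From the second part, form $2p$ disjoint groups with one agent of each type. Let $X_{ni}$ stack a one and the $K$ choices in group $i$. For $b_k\in\mathbb R^{K+1}$, define

$$\psi_n^k(b_k)=X_{n,2p}\sum_{j,l}c_{jl}\,U_j(S_n^k)\,U_{-j}(S_n^K)\prod_{i=1}^l b_k'X_{ni}. \tag{5}$$

Let $\hat\beta_k$ minimize $|N^{-1}\sum_n\psi_n^k(b_k)|$ over $|b_k|\le\bar b$.

**Theorem 3.** *Fix $\bar b,\eta>0$. For all large $I$ and all $N$, with constants depending only on $(K,\bar b,\eta)$:*

*(i) $\sup_{\mathcal S}\mathrm E|\hat\beta-\beta|\le CN^{-1/2}+e^{-cI^2\log I}$.*

*(ii) If $\eta$ is small enough, every estimator $\tilde\beta$ has $\sup_{\mathcal S}\mathrm E|\tilde\beta-\beta|\ge e^{-CI^2\log I}$.*

Thus, the smallest network size that permits uniform root-$N$ estimation over $\mathcal S$ has order $\sqrt{\log N/\log\log N}$.

## 5. Conclusion

In the logit model under Assumption C, bounded networks never point identify a nonzero interaction difference. For almost all parameters, however, the ambiguity vanishes at the rate $\exp(-I^{d+o(1)})$, where $d$ is the effective number of types. The results are asymptotic in $I$ and do not give numerical widths for a particular application. I have not determined the $I^{o(1)}$ factor in Theorem 2 or the rate at the exceptional parameters.

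## Appendix

**Proof of Lemma 1.** I use the following theorem of Ax (1971). Let $f_1,\dots,f_r$, $r\ge1$, be holomorphic on a connected open subset of $\mathbb C$, and suppose no nontrivial rational combination of them is constant. Then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

Regard the odds $o_k=m^k/(1-m^k)$ as functions of $\alpha$, and let $\mathbb F$ be the field they generate over $\mathbb C$. The rows $J_k-J_K$ generate a free abelian group of rank $d-1$. Take a basis $\gamma_1,\dots,\gamma_{d-1}$ and set $f_j=\gamma_jm(\alpha)$.

By Assumption C(iii), no nontrivial rational combination of the $f_j$ is constant. Each $f_j$ lies in $\mathbb F$, and so does $e^{f_j}$, by (2). Hence $\mathbb F$ has transcendence degree at least $d$. When $d=1$, this holds because $m(\cdot)$ is not constant.

Lift a basis of $\mathbb Z^K/\mathcal L$ to vectors $\mu_1,\dots,\mu_d$, and put $y_i=o^{\mu_i}$ in multi-index notation. Since $o^\lambda=e^{\lambda'h}$ for $\lambda\in\mathcal L$, the $y_i$ generate $\mathbb F$. They are therefore algebraically independent. The ratios $e_\kappa/e_0=o^\kappa$, for $\kappa\in\mathcal K_I$, are nonzero multiples of distinct Laurent monomials in $y$. ∎

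These monomials have degree $O(I)$, and the multiples lie between $C^{-I}$ and $C^I$. The proof of Lemma 3 uses this fact.

**Proof of Theorem 1.** Part (i) follows from Lemmas 1 and 2.

For (ii), take $\lambda$ in a basis of $\mathcal L$, with positive and negative parts $\lambda^\pm$. The polynomial

$$Q=\prod_k(m^k)^{\lambda_k^+}(1-m^k)^{\lambda_k^-}-e^{\lambda'h}\prod_k(m^k)^{\lambda_k^-}(1-m^k)^{\lambda_k^+}$$

vanishes under the true structure. If $I\ge2\max_k|\lambda_k|$, then $Q^2\in\mathcal P_I$. So $Q$ also vanishes almost surely under any structure with the same data.

By (2), that structure satisfies $\sum_k\lambda_k(b_k-\beta_k)'x=0$ almost surely. Its matrix $\mathrm E(xx')$ equals the true one, which is nonsingular. Thus $b\in\mathcal F$. When $d=1$, the basis can be chosen with entries in $\{-1,0,1\}$.

For (iii), a coordinate of $b_{k_1}-b_{k_2}$ is constant on $\mathcal F$ exactly when the difference of the unit vectors $k_1$ and $k_2$ lies in the real span of $\mathcal L$. This is equivalent to $J_{k_1}=J_{k_2}$. ∎

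**Proof of Lemma 3.** *Step 1: A Wronskian with integer coefficients.* Differentiating (1) gives

$$\dot m=(\mathrm{Id}-\mathbf D)^{-1}\big(m^k(1-m^k)\big)_{k=1}^K. \tag{6}$$

Let $\xi$ be the vector field obtained by multiplying the right side by $\det(\mathrm{Id}-\mathbf D)$. Its components are integer polynomials in $(m,\mathbf J)$ that do not involve $h$. Along the branch, $\xi$ acts as $\det(\mathrm{Id}-\mathbf D)\,d/d\alpha$.

Put $\nu=\nu_{2I}$. Using the functions $e_\kappa$ for size $2I$, define

$$W_I(m,\mathbf J)=\det\big[\xi^je_\kappa\big]_{0\le j<\nu,\ \kappa\in\mathcal K_{2I}}.$$

Choose a basis of $\mathcal J$ consisting of integer matrices. In these coordinates, $W_I$ is an integer polynomial of degree at most $C\nu^2$.

This polynomial is not zero. By the discussion after Assumption C, some structure with $\mathcal L(\mathbf J)=\mathcal L$ satisfies that assumption. Lemma 1 applies to it, and linearly independent analytic functions have a Wronskian that is not identically zero.

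*Step 2: The Wronskian is rarely small.* Let $W$ be a real polynomial of degree at most $D$ on a cube $B$, and let $E\subseteq B$ be measurable. Brudnyi and Ganzburg (1973) show that

$$\sup_B|W|\le(C|B|/|E|)^D\sup_E|W|,$$

where $C$ depends only on the dimension. The coefficients of $W$ are at most $C_B^D\sup_B|W|$, and some coefficient of $W_I$ has modulus at least one. On a fixed cube, therefore,

$$|W_I|\ge e^{-C\nu^2\log I} \tag{7}$$

outside a set of measure at most $I^{-4}$.

Restrict attention to $|h|,|\mathbf J|,|\alpha|\le R$. Equilibria then lie in a compact subset of $(0,1)^K$. On that subset, the map

$$(m,\mathbf J)\mapsto(h,\mathbf J)=(\Lambda^{-1}(m)-\mathbf Jm-\alpha\mathbf 1,\ \mathbf J)$$

is Lipschitz, uniformly in $\alpha$. Consider the set of $(h,\mathbf J)$ for which (7) fails at some equilibrium with $\alpha\in I^{-2}\mathbb Z\cap[-R,R]$. It has measure $O(I^2\cdot I^{-4})$, which is summable.

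Apply the Borel–Cantelli lemma for each integer $R$. For almost every $(h,\mathbf J)$ and all large $I$, inequality (7) then holds at $m(\alpha_1)$ for every $\alpha_1\in I^{-2}\mathbb Z\cap\mathcal A$.

*Step 3: One small function would produce many.* Choose such an $\alpha_1$ within $I^{-2}$ of $\alpha_0$. Let $\mathbf G$ be the matrix defining $W_I$ at $m(\alpha_1)$. It maps the coefficients of $F\in V_{2I}$ to $(\xi^jF(\alpha_1))_{j<\nu}$. Cauchy's inequality on nested discs gives

$$|\xi^jF(\alpha_1)|\le e^{C\nu\log I}\sup_{|\alpha-\alpha_1|\le I^{-2}}|F|,\qquad j<\nu. \tag{8}$$

In particular, all singular values of $\mathbf G$ are at most $e^{C\nu\log I}$.

Let $[f]=1$, and let $\delta$ be the supremum in (4). Gelfond's inequality states that the coefficient norm of a product of two polynomials of degree $O(I)$, in a fixed number of variables, is at least $C^{-I}$ times the product of their norms (Bombieri and Gubler, 2006, Lemma 1.6.11). In the variables $y$, it yields $[fg]\ge C^{-I}[g]$ for all $g\in V_I$.

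By (8), the restriction of $\mathbf G$ to the $\nu_I$-dimensional space $fV_I$ has norm at most $\delta e^{C\nu\log I}$. At least $\nu_I$ singular values obey this bound, so

$$e^{-C\nu^2\log I}\le|\det\mathbf G|\le\delta^{\nu_I}e^{C\nu^2\log I}.$$

Since $\nu_I\asymp\nu\asymp I^d$, inequality (4) follows. ∎

**Proof of Lemma 4.** The proof is by induction on $u$, and constants may depend on $u$. For $u=1$, take $c_1=1$ and use the Taylor polynomial of degree $L^{d+1}$. This is allowed because $1,z\in V_1$. Now assume the claim for $u$, and put $r=c_u/L$ and $T=L^{du}$.

*Step 1: A function with a zero of high order.* Since $\dim V_{L^u}>T$, some nonzero $f\in V_{L^u}$ vanishes to order at least $T$ at $z=0$. By (4),

$$\|f\|_1\le e^{CT\log L}\|f\|_{1/L}.$$

The function $\log\|f\|_\rho$ is convex in $\log\rho$. Its slope is therefore at most $CT$ for $\rho\le1/L$, which gives $\|f\|_r\le e^{CT}\|f\|_{r/2}$.

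Jensen's formula and Cartan's minimum modulus estimate (Levin, 1996, Lecture 11) now give two conclusions. First, $f$ has at most $CT$ zeros in $|z|\le r/2$. Second, $\min_{|z|=\rho}|f|\ge e^{-CT}\|f\|_r$ for some $\rho\in[r/4,r/2]$. Rescale $f$ so that this minimum equals two. Then $\|f\|_r\le e^{CT}$. Let $Z\le CT$ be the number of zeros of $f$ in $|z|<\rho$.

*Step 2: Expansion in powers of $f$.* This step is a version of the Jacobi series (Walsh, 1935). For $|w|<2$, Rouché's theorem shows that $f-w$ has $Z$ zeros in $|z|<\rho$. Let $\pi_w$ be the monic polynomial with these zeros. Its coefficients are holomorphic in $w$.

Let $|w|\le1$. The maximum principle on $|z|\le r$ gives $|(f-w)/\pi_w|\le e^{CT}\rho^{-Z}$. Since $|f-w|\ge1$ on $|z|=\rho$, we obtain $|\pi_w|\ge e^{-CT}\rho^Z$ on that circle.

For $g$ holomorphic near $|z|\le\rho$, the polynomial

$$q(z,w)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{g(\zeta)}{\pi_w(\zeta)}\,\frac{\pi_w(\zeta)-\pi_w(z)}{\zeta-z}\,d\zeta$$

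agrees with $g$ at the zeros of $\pi_w$. For $|z|,|w|\le1$, it is bounded by $\Gamma\|g\|_\rho$, where $\Gamma=e^{CT\log L}$. Expand it in powers of $w$ and set $w=f(z)$. On $\mathcal U=\{|z|<\rho:|f(z)|\le1/2\}$, this gives

$$g=\sum_{a\ge0}q_af^a,\qquad\|q_a\|_1\le\Gamma\|g\|_\rho,$$

where each $q_a$ is a polynomial in $z$.

*Step 3: Replacing the coefficients.* By the induction hypothesis, $q_a=P_a+g_a$ with $P_a\in V_{L^{u+d+1}}$ and, for large $L$,

$$\|g_a\|_\rho\le e^{-TL}\,\Gamma\|g\|_\rho\le\tfrac14\|g\|_\rho.$$

Thus $g=\sum_aP_af^a+\sum_ag_af^a$ on $\mathcal U$, where

$$\sum_a2^{-a}\|P_a\|_\rho\le4\Gamma\|g\|_\rho,\qquad\sum_a2^{-a}\|g_a\|_\rho\le\tfrac12\|g\|_\rho.$$

Apply the same decomposition to every $g_a$, collect powers of $f$, and repeat. The weighted norm of the remainder at least halves in each round. Since $V_{L^{u+d+1}}$ is finite dimensional, the limit is an exact expansion on $\mathcal U$:

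$$g=\sum_aP_a^*f^a,\qquad P_a^*\in V_{L^{u+d+1}},\qquad\sum_a2^{-a}\|P_a^*\|_\rho\le8\Gamma\|g\|_\rho.$$

*Step 4: Truncation.* The Schwarz lemma gives $\|f\|_{\theta r}\le\theta^Te^{CT}$. Choose a constant $\theta<1/4$ that makes this at most $\frac12e^{-2T}$, and set $c_{u+1}=\theta c_u$.

Keep the terms with $a<L^{d+1}$. Their sum lies in $V_{L^{u+d+2}}$. When $\|g\|_1\le1$, the error on $|z|\le\theta r$ is at most

$$8\Gamma\exp(-2TL^{d+1})\le\exp(-L^{d(u+1)+1}).\qquad∎$$

**Proof of Theorem 2.** Take $(h,\mathbf J)$ as in Lemma 3.

*Step 1: The first inclusion.* The logarithm of the maximum of $|f|$ on the ellipses confocal with $\Omega$ is convex in the logarithm of the ellipse parameter. The smallest of these ellipses is $\mathcal A$. Combining this fact with (4) and $\sup_\Omega|f|\le C^I[f]$ gives

$$[f]+\sup_\Omega|f|\le e^H\sup_{\mathcal A}|f|,\qquad H=CI^d\log I.$$

By the same convexity, $|f|\le C\sup_{\mathcal A}|f|$ on the ellipse with parameter $1+1/H$. That ellipse contains all points within $cH^{-2}$ of $\mathcal A$. Cauchy's inequality gives

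$$\sup_{\mathcal A}|df/d\alpha|\le I^C\sup_{\mathcal A}|f|,\qquad f\in V_I. \tag{9}$$

Hence $|f|$ is at least half its maximum on an interval of length $I^{-C}$. It follows that $M_I\le e^{CI^d\log I}$, and Lemma 2 gives the first inclusion.

*Step 2: Polynomials that detect violations of (2).* Fix $u$ and $k<K$. Put

$$L=\lfloor I^{1/(u+d+3)}\rfloor,\qquad T=L^{du+1},\qquad\delta=e^{-T}.$$

Let $v=\beta_k'x$, $A=m^k(1-m^K)$, and $B=m^K(1-m^k)$. Equation (2) reads $A=Be^v$.

The functions $v^j/j!$ are bounded on $\Omega$, uniformly in $j$. Apply Lemma 4 to them and take real parts. This covers $\mathcal A$ by at most $CL$ intervals $\mathcal A_i$ and gives real polynomials $P_{ij}\in\mathcal P_{L^{u+d+1}}$ such that

$$P_{i0}=1,\qquad|P_{ij}-v^j/j!|\le C\delta\ \text{ on }m(\mathcal A_i),\qquad1\le j\le T.$$

Define

$$Q_i=\delta^2+\Big(A-B\sum_{j=0}^TP_{ij}\Big)^2+\sum_{j=1}^T\Big(P_{ij}-\frac vjP_{i,j-1}\Big)^2.$$

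For large $T$, we have $\sum_{j>T}|v|^j/j!\le\delta$ on $[0,1]^K$. Therefore,

$$Q_i\le CT^2\delta^2\quad\text{on }m(\mathcal A_i). \tag{10}$$

At any point of $[0,1]^K$, the errors $E_j=P_{ij}-v^j/j!$ satisfy $E_0=0$ and $|E_j-vE_{j-1}/j|\le\sqrt{Q_i}$. Solving this recursion gives $|E_j|\le e^{|v|}\sqrt{Q_i}$. Consequently, for every $i$,

$$(A-Be^v)^2\le CT^2Q_i\quad\text{on all of }[0,1]^K. \tag{11}$$

*Step 3: Joining the intervals.* Define the positive polynomials

$$R=\prod_iQ_i,\qquad S=\sum_i\prod_{i'\ne i}Q_{i'}.$$

Since $R/S=(\sum_i1/Q_i)^{-1}$, this ratio lies between $\min_iQ_i/(CL)$ and $\min_iQ_i$. By (10) and (11),

$$R\le I^C\delta^2S\ \text{ on }m(\mathcal A),\qquad S\,(A-Be^v)^2\le I^CR\ \text{ on }[0,1]^K.$$

Take $b\in\mathcal B_I$. Let $\tilde{\mathrm E}$ denote expectation under a structure with parameter $b$ and the same data, and put $t=(b_k-\beta_k)'x$. Under that structure, $A=Be^{v+t}$, so

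$$|A-Be^v|\ge\min(A,Be^v)\,|t|\ge cAB|t|.$$

The polynomials $R$ and $S(ABt)^2$ have degree at most $CL^{u+d+2}\le I$ in each coordinate. Their expectations thus agree across the two structures, and

$$\mathrm E[S(ABt)^2]=\tilde{\mathrm E}[S(ABt)^2]\le I^C\,\tilde{\mathrm E}R=I^C\,\mathrm ER\le I^{C}\delta^2\max_{m(\mathcal A)}S. \tag{12}$$

*Step 4: Removing the weight.* By (9), $S(m(\cdot))$ is at least half its maximum on an interval $\mathcal I\subseteq\mathcal A$ of length $I^{-C}$.

By Assumption C(iii) and analyticity, no nonzero linear combination of $x(\alpha)$ vanishes to infinite order at a point. Compactness then gives a fixed $j_0$ with $\max_{j\le j_0}|t^{(j)}(\alpha)|\ge c|b_k-\beta_k|$ on $\mathcal A$. Taylor's theorem yields

$$\int_{\mathcal I}t^2\ge c\,|\mathcal I|^{2j_0+1}|b_k-\beta_k|^2.$$

Since $AB\ge c$ on the branch and $\varphi\ge\underline\varphi$, inequality (12) implies

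$$|b_k-\beta_k|\le I^C\exp(-L^{du+1}).$$

The exponent $(du+1)/(u+d+3)$ tends to $d$ as $u\to\infty$. Choosing $u$ large and applying Theorem 1(ii) gives the second inclusion. ∎

**Proof of Lemma 5.** Let $\chi(z)=\prod_{i=1}^p\{1-z^2/(i-\frac12)^2\}$. Define

$$c_{jl}=-\frac{\sqrt p}{l!}\operatorname*{Res}_{z=j-1/2}\frac{(z-j+\frac12)^l}{\chi(z)^{2p}},\qquad G_j(v)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=j}\frac{e^{vz}}{\chi(z)^{2p}}\,dz.$$

The residue theorem gives $\sum_lc_{jl}v^l=-\sqrt p\,e^{-(j-1/2)v}(G_j-G_{j-1})$. With $t=s-v$, summation by parts yields

$$\Psi_p=\sqrt p\,e^{v/2}\Big\{(e^t-1)\sum_{|j|<p}G_je^{jt}-e^{pt}G_p+e^{(1-p)t}G_{-p}\Big\}. \tag{13}$$

The first term in (13) defines $t\,w_p$, and the other two define $\rho_p$.

*The weight.* On the line $z=j+\mathrm i\tau$,

$$\frac{\chi(j)^{2p}}{\chi(z)^{2p}}=\prod_{\zeta:\,\chi(\zeta)=0}\Big(1+\frac{\mathrm i\tau}{j-\zeta}\Big)^{-2p}.$$

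This is the Fourier transform of the density of a sum of independent signed exponential variables. Hence $G_j\ge0$.

The density $G_0$ has the Laplace density $\frac14e^{-|v|/2}$ as a convolution factor. Also, $\sum_{i\ge1}(i-\frac12)^{-2}=\pi^2/2$. Thus

$$G_0(v)\ge e^{-|v|/2}G_0(0)\ge\frac{e^{-|v|/2}}{2\pi}\int e^{-\pi^2p\tau^2}d\tau\ge\frac c{\sqrt p},$$

which gives $w_p\ge c$.

*The remainder.* In $G_{\pm p}$, move the line of integration to $\operatorname{Re}z=\pm p^2$. No pole is crossed, and $|\chi(z)|\ge(c|z|/p)^{2p}$ on the new line. Hence $|G_{\pm p}|\le(C/p)^{4p^2}$, and the same bound holds for $\rho_p$ with a larger $C$.

*The coefficients.* Compute the residue on the circle $z=j-\frac12+\frac12e^{\mathrm i\phi}$. There, the product formula for the sine gives $|\cos\pi z|^2\ge1+\sin^2\phi$. Next, write

$$\frac{\cos\pi z}{\chi(z)}=\prod_{i>p}\Big\{1-\frac{z^2}{(i-\frac12)^2}\Big\}.$$

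Use $|1-y|\le\exp(-\operatorname{Re}y+|y|/2)$ for $|y|\le1$, together with $2p\sum_{i>p}(i-\frac12)^{-2}\in[\frac43,2]$. These give

$$\Big|\frac{\cos\pi z}{\chi(z)}\Big|^{2p}\le\exp\Big\{\frac34-\frac23(\operatorname{Re}z)^2\Big\}\le Ce^{-j^2/3}.$$

Finally, $\int_0^{2\pi}(1+\sin^2\phi)^{-p}d\phi\le C/\sqrt p$. The bound on $c_{jl}$ follows. ∎

**Proof of Theorem 3.** *(i)* Let $S$ be binomial with parameters $(a,m)$, where $m\in[\eta,1-\eta]$. For $|j|\le p$, shifting the index of summation gives

$$\mathrm E\,U_j(S)=\Big(\frac m{1-m}\Big)^j\,\mathrm P\Big(\frac{\eta a}2\le S\le a-\frac{\eta a}2\Big).$$

For large $I$, the probability is at least $1/2$. On $[\eta a/4,\,a-\eta a/4]$, ratios of adjacent binomial coefficients are at most $4/\eta$. Thus $|U_j|\le(4/\eta)^{|j|}$.

The factors in each term of (5) are independent given $m_n$. By (2), there is a function $g$ with values in $[1/4,1]$ such that

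$$\mathrm E\,\psi_n^k(b_k)=\mathrm E[g\,x\,\Psi_p(\beta_k'x,b_k'x)]=\mathrm E[g\,w_p\,xx'](\beta_k-b_k)+\mathrm E[g\,x\,\rho_p].$$

With $\delta=(C/p)^{4p^2}$, Lemma 5 and the eigenvalue bound imply

$$|\mathrm E\,\psi_n^k(\beta_k)|\le\delta,\qquad|\mathrm E\,\psi_n^k(b_k)|\ge c|b_k-\beta_k|-\delta.$$

Let $\Delta_N=\sup_{|b_k|\le\bar b}|N^{-1}\sum_n\psi_n^k(b_k)-\mathrm E\,\psi_n^k(b_k)|$. Expand (5) into monomials in $b_k$ and bound the standard deviation of each coefficient. This gives

$$\mathrm E\,\Delta_N\le\frac C{\sqrt N}\sum_{j,l}|c_{jl}|\,(4/\eta)^{2|j|}\{(K+1)\bar b\}^l\le\frac C{\sqrt N}.$$

The definition of $\hat\beta_k$ implies $c|\hat\beta_k-\beta_k|\le2\delta+2\Delta_N$. Since $p\asymp I$, part (i) follows.

*(ii)* Use Example 1 with two blocks, so that $d=2$. Take small distinct $h_k$ and a small $\mathbf J$, with $(h,\mathbf J)$ outside the null set of Theorem 2. Let $\alpha_n$ be uniform on $[0,1]$. Assumption C holds, and for small $\eta$ this structure satisfies the restrictions of $\mathcal S$ strictly.

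Lemma 2 and the bound $M_I\le e^{CI^2\log I}$ give a second structure with the same data and $|b-\beta|=e^{-CI^2\log I}$, after enlarging $C$. Its branch is uniformly close to the first, and it has the same $\mathrm E(xx')$. It therefore lies in $\mathcal S$ for large $I$. Any estimator has the same distribution under both structures, so its risk is at least $|b-\beta|/2$ under one of them. ∎
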